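# How Many Scenarios Does Feed-Forward Compensation Need? Limits and Algorithms for Variable Robustness Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Randomized design trades a small probability of failure for better performance, and its price is the number of sampled plants, or scenarios. In the variable robustness control (VRC) algorithm of Campi and Garatti, this number is linear in the number $d$ of design variables. We ask how far it can be lowered in the problem on which VRC was demonstrated, minimum-variance feed-forward compensation of an uncertain scalar plant. The compensator has $d$ taps, the plant distribution is arbitrary, and a relative performance loss $\eta\in(0,1]$ is tolerated. For stable first-order plants, with no stability margin, the optimal number of scenarios is obtained, up to absolute constants, by replacing $d$ with $L\ln(1+d/L)$, where $L=\ln(e/\eta)$. The growth in $d$ is thus logarithmic at fixed tolerance and linear at zero tolerance, and no method does better. For plants of any order whose poles range over a star-shaped region of radius at least $1/2$, we prove a lower bound in the form of an integral over frequency. A modified VRC algorithm attains it when the region is specified by a minimum damping and a possibly zero stability margin, or when the compensator is long compared with the slowest time constant.

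***Index Terms*—** robust control, scenario approach, sample complexity, lower bounds, feed-forward compensation.

## I. INTRODUCTION

When a controller is tuned on random instances of an uncertain plant, each additional parameter seems to call for additional instances. Variable robustness control (VRC), introduced by Campi and Garatti in [1], makes this rule precise. It minimizes the largest of $N$ sampled convex costs, discards $k=0,1,2,\dots$ scenarios, and attaches to each design a bound $\epsilon_k$ on the probability that its performance level is exceeded. To start this performance-violation plot at violation $\epsilon$ with confidence $1-\beta$, VRC takes $N$ of order $(d+\ln(1/\beta))/\epsilon$, apart from a logarithmic term. As [1, Section III-B] stresses, the problem enters this count only through the number $d$ of design variables, and the uncertainty set plays no role.

For general convex scenario programs the linear dependence on $d$ is exact, [2]. Control costs have more structure. A well-damped plant averages the compensator's response over wide frequency bands, so it cannot detect most of what a long compensator does.

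This paper measures that effect in the compensation problem of [1, Section IV]. For plants of order $n$ with poles in a region $E$, and a relative performance tolerance $\eta$, the relevant quantity is

$$D=\frac1\pi\int_0^\pi\min\Big\{d,\ \frac{L}{\operatorname{dist}(e^{i\omega},E)}\Big\}\,d\omega,\qquad L=n+\ln\frac1\eta .\tag{1}$$

PART I shows that, for star-shaped regions as in Assumption 1, every method needs on the order of $(D+\ln(1/\beta))/\epsilon$ scenarios. PART II shows that, under the further Assumption 2, this many suffice, and that the entire plot of [1] can be certified with $d$ replaced by a constant multiple of $D$. Table I lists some cases where the two bounds meet. Section IV returns to the numerical example of [1], and the proofs are in the Appendix.

**Table I.** What replaces $d$ in the optimal sample size, up to absolute constants.

| Plants | Order of $D$ |
|---|---|
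| first order, any stable pole | $L\ln(1+d/L)$ |
| order $n\ge2$, damping at least $\zeta$, no stability margin | $(L/\zeta)\ln(1+\zeta d/L)$ |
| order $n\ge2$, stability margin $\mu\le1/2$ | $\min\{d,L/\mu\}$ |
| order $n\ge2$, any stable poles | $d$ |

Throughout, $x\lesssim y$ means that $x$ is at most an absolute constant times $y$, and $x\asymp y$ means $x\lesssim y\lesssim x$. These constants are not optimized. The open unit disc is $\mathbb D$.

## II. PART I – SCENARIO COMPENSATOR DESIGN: LIMITS

### A. The compensation problem

With $z$ the unit delay, a plant $\delta=(A,B,C)$ is

$$A(z)y_{t+1}=B(z)u_t+C(z)w_t,\qquad A(z)=\prod_{j=1}^n(1-a_jz).$$

Here $A$, $B\neq0$ and $C$ are real polynomials of degree at most $n$, and $w_t$ is measured white noise of unit variance. The uncertainty set $\Delta$ contains all plants whose poles $a_j$ lie in $E\subseteq\mathbb D$, and $\Pr$ is any probability on $\Delta$. The plant of [1],

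$$y_{t+1}=ay_t+bu_t+c_1w_t+c_2w_{t-1},\qquad |a|<1,\ b\ne0,\tag{2}$$

has $n=1$ and $E=(-1,1)$.

The compensator is $u_t=\Theta(z)w_t$, with $\Theta(z)=\sum_{j=1}^d\theta_jz^{j-1}$ and $\theta\in\mathbb R^d$. The cost is the stationary output variance

$$\ell(\theta,\delta)=\frac1\pi\int_0^\pi\Big|\frac{C+B\Theta}{A}(e^{i\omega})\Big|^2d\omega ,$$

a quadratic function of $\theta$ with positive definite Hessian. Following [1], let

$$V(\theta,\ell)=\Pr\{\delta:\ell(\theta,\delta)>\ell\},\qquad \ell^*_\epsilon=\inf\{\ell:V(\theta,\ell)\le\epsilon\text{ for some }\theta\}.$$

Thus $\ell_0^*$ is the optimal worst-case performance and $\ell^*_\epsilon$ the optimal chance-constrained one.

**Definition 1 (sample complexity):** A *method* is a measurable, possibly randomized, map from $N$ independent scenarios to a pair $(\hat\theta,\hat\ell)$. It knows $\Pr$ only through the scenarios. $N^*$ is the smallest $N$ for which some method achieves, for every $\Pr$ and with probability at least $1-\beta$,

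$$V(\hat\theta,\hat\ell)\le\epsilon\qquad\text{and}\qquad\hat\ell\le(1+\eta)\ell_0^* .\qquad\ast$$

The first point of the VRC plot meets both requirements with $\eta=0$. Without the second one, any design could be certified by raising its level, using a number of scenarios independent of $d$, as in [3].

### B. A lower bound for all methods

**Assumption 1 (pole region):** $E$ is relatively closed in $\mathbb D$, symmetric about the real axis, star-shaped about the origin, and contains a point of modulus $1/2$. If $n=1$, $E$ is real. $\ast$

Write $r(\omega)=\operatorname{dist}(e^{i\omega},E)$. Since $r\le1$, we have $\min\{d,L\}\le D\le d$. Formula (1) compares, frequency by frequency, the resolution $d$ of the compensator with the resolution $L/r(\omega)$ of the plants.

**Theorem 1:** Let Assumption 1 hold, $\eta\in(0,1]$ and $\epsilon,\beta\in(0,1/8]$. There is an absolute constant $c>0$ such that:

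(i) $N^*\ge c\,(D+\ln(1/\beta))/\epsilon$;

(ii) if $N\ge D/\epsilon$, then for every method there is a $\Pr$ under which, with probability at least $1/7$,
$$V\big(\hat\theta,(1+\eta)\ell^*_\epsilon\big)\ge\epsilon+c\sqrt{\epsilon D/N}.$$

For $n=1$, plants of the form (2) suffice for both statements. $\ast$

The proof, in Appendix A, constructs on the order of $D$ pairs of plants. No compensator serves both members of a pair, while any selection of one member per pair can be served.

The standard pole specifications give the regions

$$E_{\zeta,\mu}=\{a\in\mathbb D:\ 1-|a|^2\ge\zeta|1-a^2|,\ \ |a|\le1-\mu\},\qquad\zeta\in[0,1],\ \mu\in[0,\tfrac12].$$

The ratio $(1-|a|^2)/|1-a^2|$ is the damping of the continuous-time pole associated with $a$ by Tustin's map, and $\zeta=1$ gives real poles. Appendix B shows that for these regions

$$D\asymp\frac L\zeta\,\ln\Big(1+\frac{\zeta}{\mu+L/d}\Big),\tag{3}$$

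read as a limit when $\zeta=0$.

Two consequences for plant (2) follow. At any fixed tolerance, $N^*$ grows at least like $\ln d$, so no bound independent of $d$ exists. Also, $D=d$ once $\eta\le e^{1-d}$, so at zero tolerance the linear dependence in [1] is optimal among all methods.

### C. Discussion about earlier work

The theory behind [1] is developed in [2], [4], [5]. A special discarding scheme removes its combinatorial factor, [6], but the dependence on $d$ stays linear. The support rank of [7] and the separable representations of [8] lower the dimension in structured problems. They involve no tolerance, so by Theorem 1 they cannot give sublinear growth here. Wait-and-judge bounds, [9], become available only after sampling. The margin theory of [10] is dimension-free, but requires bounded features and has polynomial dependence on the inverse margin. In our problem neither plants nor compensators are bounded.

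The logarithms in Table I have relatives in approximation theory. Real Vandermonde and positive definite Hankel matrices have logarithmic numerical rank, [11], a fact used for prediction in [12]. Widths of analytic classes are governed by condenser capacities, [13], which motivates Lemma 1 below. Those results measure error against a norm. Scenario design needs the error to be small relative to the cost itself, for every plant and compensator, even when compensation is nearly perfect or a pole is nearly on the unit circle.

## III. PART II – SCENARIO COMPENSATOR DESIGN: ALGORITHMS

The algorithm replaces the cost by a slightly larger one with the separable structure of [8]. It keeps all $d$ taps of the compensator.

**Assumption 2:** Either (a) $r(\omega)\ge L/d$ for all $\omega$, or (b) $E=E_{\zeta,\mu}$. $\ast$

Case (a) allows any shape of region if the compensator is long enough. Case (b) allows any $d$ and needs no stability margin.

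**Theorem 2:** Let Assumptions 1 and 2 hold and $\eta\in(0,1]$. There are $p\lesssim D$ polynomials $\phi_j(\theta)$ of degree at most two, and measurable coefficients $\alpha_j(\delta)$, such that

$$\tilde\ell(\theta,\delta)=\alpha_0(\delta)+\sum_{j=1}^p\alpha_j(\delta)\phi_j(\theta)\tag{4}$$

satisfies

$$\ell(\theta,\delta)\le\tilde\ell(\theta,\delta)\le(1+\eta)\ell(\theta,\delta)\qquad\text{for all }\theta\in\mathbb R^d,\ \delta\in\Delta.\qquad\ast\tag{5}$$

The construction, in Appendix C, does not depend on $\Pr$. We call any function satisfying (4) and (5) a *surrogate*. Being quadratic and no smaller than $\ell$, it has positive definite Hessian, so its min-max programs are convex and have unique solutions.

### A. The reduced VRC Algorithm

> **Reduced VRC Algorithm**
>
> INPUT: a surrogate, $\beta$, $\bar k$, and $N>p+\bar k$
>
> OUTPUT: $\theta_k,\ell_k,\epsilon_k$ for $k=0,\dots,\bar k$
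>
> 1: draw independent scenarios $\delta^{(1)},\dots,\delta^{(N)}$;
>
> 2: run the discarding procedure of [1, Section III-A] on $\tilde\ell$, and RETURN its designs $\theta_k$ and levels $\ell_k$;
>
> 3: RETURN the solutions $\epsilon_k$ of
> $$\binom{p+k}{k}\sum_{i=0}^{p+k}\binom Ni\epsilon_k^i(1-\epsilon_k)^{N-i}=\frac{\beta}{\bar k+1}.\tag{6}$$

For an index set $I$, let $\theta_I$ and $\ell_I$ be the solution and value of $\min_\theta\max_{i\notin I}\tilde\ell(\theta,\delta^{(i)})$. Call $I$ *admissible* if $\tilde\ell(\theta_I,\delta^{(i)})>\ell_I$ for every $i\in I$. Whenever step 2 reaches level $k$, its output comes from an admissible set of size $k$.

**Theorem 3:** For any surrogate and any $\Pr$, with probability at least $1-\beta$, all admissible sets with $|I|\le\bar k$ satisfy $V(\theta_I,\ell_I)\le\epsilon_{|I|}$. $\ast$

The proof is in Appendix D. The violation refers to the true cost. By (5), $\ell_I$ is at most $1+\eta$ times the level that the true cost gives on the same retained scenarios.

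### B. Further comments on $N$ and $\epsilon_k$

**sample complexity $N$**

For $\bar k=0$ and $N\epsilon\ge p$, Chernoff's inequality bounds the left side of (6), evaluated at $\epsilon$, by $e^{p-N\epsilon/2}$. Hence $N\ge2(p+\ln(1/\beta))/\epsilon$ gives $\epsilon_0\le\epsilon$. Moreover, $\ell_\emptyset\le(1+\eta)\ell^*_0$ almost surely. Together with Theorems 1 and 2, this proves the main result.

**Corollary 1:** Under Assumptions 1 and 2, for $\eta\in(0,1]$ and $\epsilon,\beta\in(0,1/8]$,
$$N^*\asymp\frac{D+\ln(1/\beta)}{\epsilon}.\qquad\ast$$

Assumption 2 cannot simply be dropped. Take $n=2$ and $E=\{te^{i\omega}:0\le t<1,\ |\omega|\le\omega_0\}$, so that $D\lesssim\omega_0d+L\ln(1+d)$. A real polynomial of degree below $d$ interpolates arbitrary signs at $\lfloor d/2\rfloor$ points of the arc $0<\omega<\omega_0$. Letting poles approach these points makes the left side of (9) below tend to zero. The remainder of Appendix A then gives $N^*\gtrsim d/\epsilon$, however small $\omega_0$ is.

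**performance violation parameter $\epsilon_k$**

Inequality (9) of [1] applies to (6) and gives

$$\epsilon_k\le\frac kN+\frac{p+h+\sqrt{h^2+2(p+k)h}}N,\qquad h=\ln\frac{\bar k+1}\beta+p\Big(1+\ln\frac{p+k}p\Big).\tag{7}$$

For $0<\epsilon<1$ the value $\ell^*_\epsilon$ is attained, by coercivity of the costs and Fatou's lemma. Let $\bar k=\lceil\epsilon N+4\sqrt{\epsilon N}\rceil$, with $N\ge D/\epsilon$ and $N>p+\bar k$. Discard the best $\bar k$ scenarios and reinstate those that are satisfied, which produces an admissible set. By Chebyshev's inequality, the resulting level is at most $(1+\eta)\ell^*_\epsilon$ with probability at least $15/16$. For fixed $\beta$, (7) bounds its violation in excess of $\epsilon$ by $\sqrt{\epsilon D/N}$ times logarithmic factors. Theorem 1(ii) is therefore tight up to such factors.

**approaching the chance-constrained optimum**

A small $p$ also makes repeated sampling, in the manner of [14], effective. Fix $\epsilon\le1/2$ and $\tau\in(0,1]$, and solve the surrogate program on $N=\lceil2(p+1)/(\tau\epsilon)\rceil$ scenarios without discarding. With probability at least $(1-\epsilon)^N\ge e^{-4(p+1)/\tau-1}$, they all lie in the set where a fixed optimal design meets $\ell_\epsilon^*$. In that event the level is at most $(1+\eta)\ell^*_\epsilon$. Theorem 3, applied to the conditional distribution, bounds the violation by $(1+\tau)\epsilon$ with conditional probability at least $1/2$.

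Now repeat this $R=e^{O(D/\tau)}\ln(2/\beta)$ times. Test the results on $O(\ln(R/\beta)/(\tau^2\epsilon))$ fresh scenarios, and keep the lowest level whose empirical violation is at most $(1+2\tau)\epsilon$. By Chernoff's inequality, with probability at least $1-\beta$ the level is at most $(1+\eta)\ell_\epsilon^*$ and the violation is at most $(1+3\tau)\epsilon$. For plant (2) and fixed $\eta,\tau$, the number of convex programs is polynomial in $d$.

### C. A guarantee for the original VRC Algorithm

The surrogate can also serve purely as a tool of analysis.

**Theorem 4:** Suppose a surrogate exists, and let $H=(p+1)\ln(2N+1)+\ln(4/\beta)$. With probability at least $1-\beta$, for every $k$ and every pair $(\theta,\ell)$ whose true cost exceeds $\ell$ on at most $k$ scenarios,

$$V(\theta,(1+\eta)\ell)\le\frac{k+2\sqrt{kH}+4H}{N}.$$

Suppose in addition that $(B,C)=s(B_0,C_0)$, where $s>0$ is independent of $(A,B_0,C_0)$ and $\ln s$ has density at most $K$. Then $V(\theta,\ell)$ obeys the same bound increased by $K\eta/2$. $\ast$

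The additional condition describes an uncertain noise intensity. Under it, take $\eta=1/N$ for plant (2). The unchanged output of the algorithm of [1] is then certified with $H\lesssim\ln^2(eN)\ln(1+d)+\ln(1/\beta)$, at no loss of performance.

## IV. A NUMERICAL EXAMPLE

In the example of [1], the pole of (2) stays in $[-0.5,0.92]$. A direct construction gives a small explicit $p$.

Put $x=\tan^2(\omega/2)$ and $t=((1-a)/(1+a))^2\in[1/576,9]$, so that

$$W_a:=\frac1{|1-ae^{i\omega}|^2}=\frac{1+x}{(1+a)^2(t+x)}.$$

Let $Z$ be Zolotarev's rational function of degree $m$ for the intervals $[1/576,9]$ and $[-\infty,0]$, whose cross-ratio is $5184$. It has simple zeros $t_1,\dots,t_m$ in the first interval and poles in the second. By [11, Corollary 3.2 and proof of Corollary 4.2],

$$|Z(t)/Z(-x)|\le4\exp\big(-\pi^2m/\ln(16\cdot5184)\big),$$

which is below $0.004$ for $m=8$.

By partial fractions in $x$, $\tilde W_a=W_a\,(1-Z(t)/Z(-x))$ is a linear combination of the eight weights $W_{a_j}$ corresponding to the $t_j$. The cost computed with $\tilde W_a$ is therefore affine in the 17 functions

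$$\theta_1,\qquad\sum_{i\ge2}\theta_ia_j^{i-2},\qquad\int_0^\pi|\Theta|^2W_{a_j}\,d\omega\qquad(j=1,\dots,8).$$

Dividing it by $0.996$ gives a surrogate with $p=17$ and $\eta=1\%$.

With the settings of [1], namely $\epsilon=0.5\%$, $\beta=10^{-7}$ and $3\%$ of the scenarios discarded, $N=12000$ then suffices for every $d$. Indeed, the binomial sum in (6) at $k=0$ is below $7\cdot10^{-11}<\beta/361$. The rule of [1] requires more than $200d$ scenarios.

## APPENDIX

### A. Proof of Theorem 1

Let $\rho(a,z)=|a-z|/|1-\bar za|$, and recall that

$$\rho(a,z)^{-2}=1+\frac{(1-|a|^2)(1-|z|^2)}{|a-z|^2},\qquad1-\rho(a,z)^2=\frac{(1-|a|^2)(1-|z|^2)}{|1-\bar za|^2}.\tag{8}$$

Points $z_i$ are *$s$-separated* if $\prod_{j\ne i}\rho(z_i,z_j)\ge s$ for all $i$. Write $r_S(\omega)=\operatorname{dist}(e^{i\omega},S)$, and let $P_a(\omega)=(1-|a|^2)/|1-\bar ae^{i\omega}|^2$ be the Poisson kernel.

**Lemma 1:** Let $S\subset\mathbb D$ be compact and connected, with diameter at least $1/4$, and let $\kappa=\int_0^\pi d\omega/r_S(\omega)$. For every $m$, $S$ contains $m$ points that are $s$-separated with $\ln(1/s)\lesssim(m-1)/\kappa$.

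*Proof.* Take Fekete points, that is, maximizers of $\prod_{i<j}\rho(z_i,z_j)$ over $S^m$. Fix $i$. By maximality,

$$\Lambda:=\sum_{j\ne i}\ln\frac1{\rho(z_i,z_j)}\le\sum_{j\ne i}\ln\frac1{\rho(a,z_j)}\qquad\text{for all }a\in S.$$

Fix $\xi=e^{i\omega}$, put $v=r_S(\omega)\le2$, and let $a_0\in S$ be nearest to $\xi$. By connectedness, for each $t\in[0,v/16]$ there is $a_t\in S$ with $|a_t-a_0|=t$. It satisfies $|a_t-\xi|\le2v$ and $1-|a_t|^2\le4v$. For $z\in\mathbb D$, put $y=1-|z|$ and $u=|z-\xi|\ge y$. By (8),

$$\ln\frac1{\rho(a_t,z)}\le\frac12\ln\Big(1+\frac{8yv}{|z-a_t|^2}\Big).$$

If $u\ge4v$, then $|z-a_t|\ge u/2$, and the bound is at most $16yv/u^2\le16v\sqrt y\,u^{-3/2}$.

If $u<4v$, use $|z-a_t|\ge\big|t-|z-a_0|\big|$ and $\int_{\mathbb R}\ln(1+b^2/t^2)\,dt=2\pi b$ for $b>0$. The resulting bound has average over $t$ at most $16\pi\sqrt{8y/v}\lesssim v\sqrt y\,u^{-3/2}$.

Averaging over $t$ therefore gives

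$$\frac{\Lambda}{r_S(\omega)}\lesssim\sum_{j\ne i}\frac{\sqrt{1-|z_j|}}{|z_j-e^{i\omega}|^{3/2}}.$$

Each summand has integral $\lesssim1$, because $|z-e^{i\omega}|\gtrsim1-|z|+|\omega-\arg z|$, with angular distance taken modulo $2\pi$. Thus $\Lambda\kappa\lesssim m-1$. $\ast$

Let $\chi(s)=s/(1+\sqrt{1-s^2})\in[s/2,s]$. Earl's interpolation theorem, [15], implies that for $s$-separated points and any signs $\sigma_i$, there is an analytic $F$ on $\mathbb D$ with $|F|\le1$ and $F(z_i)=\chi(s)^2\sigma_i$. We need a version with real coefficients. Define

$$\tau(s)=\chi(\chi(s)^2),\qquad\psi(s)=\chi(s^2\tau(s))^2.$$

The function $\psi$ is continuous and increasing, with $\psi(1)=1$ and $s^8/256\le\psi(s)\le\tau(s)$.

**Lemma 2:** From finitely many $s$-separated points with $\operatorname{Im}z_i\ge0$, where $s<1$, one can retain at least half with the following property. For any signs $\sigma_i$ there is an analytic $F$ with real Taylor coefficients, $|F|\le1$, and $\sigma_i\operatorname{Re}F(z_i)\ge\psi(s)$ at all retained points.

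*Proof.* Write $g=\chi(s)^2$ and $\tau=\chi(g)$, so that $(g-\tau)/(1-g\tau)=\tau$. Split the points according to whether $\rho(z_i,\bar z_i)\le\tau$, and retain the larger class.

In the first class, interpolate $F(z_i)=g\sigma_i$. The Schwarz–Pick lemma gives $\rho(F(\bar z_i),g\sigma_i)\le\tau$, hence $\sigma_i\operatorname{Re}F(\bar z_i)\ge(g-\tau)/(1-g\tau)=\tau$.

In the second class, the points and their conjugates together are $s^2\tau$-separated, since $\rho(z_i,\bar z_j)\ge\rho(z_i,z_j)$ by (8). Interpolate $\psi(s)\sigma_i$ at both $z_i$ and $\bar z_i$.

In either case, $(F(z)+\overline{F(\bar z)})/2$ is the required function. $\ast$

**Lemma 3:** Let $S\subset\mathbb D\cap\{\operatorname{Im}a\ge0\}$ be compact and connected, with diameter at least $1/2$. Let $\eta\in(0,1]$ and $\lambda=\ln(e/\eta)$. There are $m\ge1$ points $a_i\in S$, with $m\gtrsim\int_0^\pi\min\{d,\lambda/r_S\}\,d\omega$, such that for any signs $\sigma_i$ some $\theta\in\mathbb R^d$ satisfies

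$$\frac1{2\pi}\int_{-\pi}^\pi|\Theta(e^{i\omega})-\sigma_i|^2P_{a_i}(\omega)\,d\omega\le\frac1{1+2\eta}\qquad\text{for all }i.\tag{9}$$

*Proof.* If $d<8$, take $m=1$ and $\Theta=\sigma_1$. Otherwise we may assume $\lambda\le d/8$. Indeed, lowering $\lambda$ to $d/8$ strengthens (9) and changes the integral by a factor of at most 16.

Put $\gamma=\sqrt{2\eta/(1+2\eta)}$, so that $1.1\gamma\le\min\{0.9,\,3e^{-\lambda/2}\}$. There is an absolute $c_0\in(0,1/32]$ with $\psi(e^{-c_0\lambda})\ge1.1\gamma$ for all $\lambda\ge1$. For $\lambda\ge27$ this follows from $\psi(s)\ge s^8/256$. For $\lambda\le27$ it follows from continuity at $s=1$.

Let $q=e^{-4\lambda/d}>1/2$. Since $r_{qS}\le r_S+4\lambda/d$, we have $\lambda/r_{qS}\ge\frac15\min\{d,\lambda/r_S\}$. Lemma 1, applied to $qS$, gives the required order of points $qa_i$ with separation $e^{-c_0\lambda}$. After Lemma 2, for any signs we have $F=\sum_jF_jz^j$ with real coefficients, $|F|\le1$, and $\sigma_i\operatorname{Re}F(qa_i)\ge1.1\gamma$.

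Following Babenko, [16], set $\Pi(z)=\sum_{j<d}F_j(q^j-q^{2d-j})z^j$. Then

$$F(qz)-\Pi(z)=q^d\sum_{j\ge0}F_jq^{|j-d|}z^j.$$

On the unit circle, the last sum is $z^d$ times a Poisson average of $\bar z^dF$, so its modulus is at most 1. Hence $|F(qz)-\Pi(z)|\le e^{-4\lambda}\le\gamma/20$ on the closed disc.

The polynomial $\Theta=\gamma\Pi/1.05$ satisfies $|\Theta|\le\gamma$ and $\sigma_i\operatorname{Re}\Theta(a_i)\ge\gamma^2$. The left side of (9) is thus at most $1-2\gamma^2+\gamma^2=1/(1+2\eta)$. $\ast$

**Lemma 4:** Under Assumption 1, there are $\bar\ell>0$ and $m\gtrsim D$ pairs of plants $\delta_{i,+},\delta_{i,-}\in\Delta$ such that:

(a) for any signs $\sigma$, some $\theta_\sigma$ has $\ell(\theta_\sigma,\delta_{i,\sigma_i})\le\bar\ell$ for all $i$;

(b) $\max_\pm\ell(\theta,\delta_{i,\pm})>(1+\eta)\bar\ell$ for all $\theta$ and $i$.

*Proof.* We use pairs $\delta_\pm=(A,B,\mp B)$, for which

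$$\ell(\theta,\delta_\pm)=\frac1{2\pi}\int_{-\pi}^\pi|\Theta\mp1|^2\Big|\frac BA\Big|^2d\omega,\qquad\max_\pm\ell(\theta,\delta_\pm)\ge\frac1{2\pi}\int_{-\pi}^\pi\Big|\frac BA\Big|^2d\omega.\tag{10}$$

Since $|\Theta\mp1|^2$ is even in $\omega$, only the even part of a weight matters. By the Fejér–Riesz theorem, an even nonnegative trigonometric polynomial equals $|B|^2$ for a real polynomial $B$ of the same degree.

*Case 1: $n<600$ or $\ln(1/\eta)\ge n$.* Here $\lambda\ge L/600$. Apply Lemma 3 to

$$S=\{a\in E:\operatorname{Im}a\ge0,\ |a|\le1-1/(2d)\}.$$

By Assumption 1, $S$ meets the hypotheses and $r_S\le r+1/(2d)$ on $[0,\pi]$. Thus $m\gtrsim D$.

For real $a_i$, take $A=1-a_iz$ and $B=\sqrt{1-a_i^2}$. Otherwise $n\ge2$, and we take $A=(1-a_iz)(1-\bar a_iz)$, with $B$ of degree at most one such that $|B/A|^2$ is the even part of $P_{a_i}$. Then (9) and (10) give the claim with $\bar\ell=1/(1+2\eta)$.

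*Case 2: $n\ge600$ and $\ln(1/\eta)<n$.* Here $L\le2n$, and we use repeated poles to imitate a pole much closer to the circle. Put

$$v(\omega)=\min\{1,\max\{r(\omega),n/d\}\},\qquad y(\omega)=300\,v(\omega)/n\le v(\omega)/2.$$

Apply Lemma 3, with tolerance 1, to the curve $S=\{(1-y(\omega))e^{i\omega}:0\le\omega\le\pi\}$. Since $r_S\le y$, again $m\gtrsim D$.

Let $a=(1-y)\xi$, with $|\xi|=1$, be one of the resulting points. Choose $a'\in E$ with $|a'-\xi|\le2v$, and put $b=(1-v)a'\in E$. Then $1-|b|^2\ge v$, $1-|a|^2\ge y$ and $|1-\bar ba|\le4v$. By (8), $1-\rho(a,b)^2\ge300/(16n)$.

With $\nu=\lfloor n/2\rfloor\ge n/3$, define

$$A(z)=\big((1-bz)(1-\bar bz)\big)^\nu,\qquad U(z)=\frac{\big((z-b)(z-\bar b)\big)^\nu}{A(z)}.$$

We have $|U|=1$ on the circle and $|U(a)|\le\rho(a,b)^\nu\le e^{-300/96}<0.05$. The function

$$T(z)=\sqrt{1-|a|^2}\;\frac{A(z)-\overline{U(a)}\,A(z)U(z)}{1-\bar az}$$

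is a polynomial of degree below $n$, because its numerator is a polynomial vanishing at $1/\bar a$. On the circle,

$$0.95^2P_a\le|T/A|^2\le1.05^2P_a.$$

Choose a real $B$ with $|B|^2$ equal to the even part of $|T|^2$. Then (a) holds with $\bar\ell=1.05^2/3$. Property (b) follows from (10) and $0.95^2>2\bar\ell$. $\ast$

**Completion of the proof.** The remaining argument is the standard one of learning theory, [17], [18]. Drop pairs, if necessary, so that $1\le m\le D$ and $m\asymp D$. Let $\delta_0=(1,b_0,0)$, with the constant $b_0\neq0$ so small that $\ell(\theta_\sigma,\delta_0)\le\bar\ell$ for all $\sigma$.

For $v,t\in(0,1]$, let $\Pr_\sigma$ put mass $v(1\pm t)/(2m)$ on $\delta_{i,\pm\sigma_i}$ for each $i$, and mass $1-v$ on $\delta_0$. By (a), $\ell^*_{v(1-t)/2}\le\bar\ell$. By (b), from $\hat\theta$ we can select signs $\hat\sigma_i$ with $\ell(\hat\theta,\delta_{i,-\hat\sigma_i})>(1+\eta)\bar\ell$. If $X$ is the fraction of indices with $\hat\sigma_i\ne\sigma_i$, then

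$$V(\hat\theta,(1+\eta)\bar\ell)\ge v(1-t)/2+vtX.\tag{11}$$

Draw $\sigma$ uniformly. Since $X\le1$, the inequality $\mathbb EX\ge1/4$ implies that, for some fixed $\sigma$, $X>1/8$ with probability at least $1/7$.

For (i), take $t=1$ and $v=8\epsilon$. If $N\le m/(16\epsilon)$, each pair is absent from the sample with probability at least $1/2$, and its sign is then guessed wrongly with probability $1/2$. So $\mathbb EX\ge1/4$, and by (11) the method fails with probability at least $1/7>\beta$.

Next use a single pair, with $t=1$ and $v=2\epsilon$. The failure probability is at least $\frac12(1-2\epsilon)^N\ge\frac12e^{-4\epsilon N}$, so $N^*\ge\ln(1/(2\beta))/(4\epsilon)$. The two bounds give (i).

For (ii), take $t=\frac16\sqrt{m/(N\epsilon)}\le\frac16$ and $v=2\epsilon/(1-t)\le4\epsilon$. Flipping one sign changes the law of the sample by a Kullback–Leibler divergence

$$\frac{Nv}m\,t\ln\frac{1+t}{1-t}\le\frac{16N\epsilon t^2}m=\frac49.$$

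By Pinsker's inequality the total variation distance is below $1/2$, so $\mathbb EX\ge1/4$. When $X>1/8$, the right side of (11) is at least $\epsilon+\frac1{24}\sqrt{\epsilon m/N}$. Since $\ell^*_\epsilon\le\bar\ell$, (ii) follows. $\ast$

### B. Proof of (3)

The regions are star-shaped, since for $a\in E_{\zeta,0}$ and $t\in[0,1]$,

$$1-t^2|a|^2\ge\zeta\big(1-t^2+t^2|1-a^2|\big)\ge\zeta|1-t^2a^2|.$$

For $a\in E_{\zeta,0}$ and $u=|e^{i\omega}-a|$, we have $2u\ge1-|a|^2\ge\zeta(2|\sin\omega|-2u)$. Hence, for $E_{\zeta,\mu}$,

$$r(\omega)\ge\max\{\tfrac\zeta2|\sin\omega|,\ \mu\}.\tag{12}$$

Conversely, the closure of $E_{\zeta,0}$ has a point within $4\zeta|\sin\omega|$ of $e^{i\omega}$. For $\zeta\ge1/2$, take $\cos\omega$. For $\zeta<1/2$, take $a=\sqrt{1-x}\,e^{i\omega}$ with $x=\min\{1,4\zeta|\sin\omega|\}$, and use $|1-a^2|\le2|\sin\omega|+x$ when $x<1$.

Scaling this point by $1-\mu$ shows that $r\asymp\zeta|\sin\omega|+\mu$. Since $\min\{d,L/r\}\asymp L/(r+L/d)$, we get $D\asymp L\int_0^1(\zeta u+\mu+L/d)^{-1}du$, which is (3). $\ast$

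### C. Proof of Theorem 2

**Reductions.** In case (b), if $\mu\ge L/d$ then (a) holds. If $\mu<L/d$, enlarging $E$ to $E_{\zeta,0}$ changes $D$ by a constant factor, by (3), so we assume $\mu=0$.

If then $\zeta d\le L$, we have $D\asymp d$ and take $\tilde\ell=\ell$. This cost is affine in the $d$ entries of $\theta$ and their $d$ autocorrelations.

Two situations remain. In case (a), put $\Omega=[0,\pi]$. In case (b), with $\mu=0$ and $h:=L/(\zeta d)<1$, put $\Omega=[h/2,\pi-h/2]$ and note that $L/\zeta\lesssim D$. In both situations $L\lesssim D$ and $r\ge L/(5d)$ on $\Omega$, using (12) in the second.

Write $f=C+B\Theta$ and $W(\omega)=|A(e^{i\omega})|^{-2}$. We approximate $W$ on $\Omega$ and $|f|^2$ on the two end intervals.

**Approximation on $\Omega$.** Divide $\Omega$ into consecutive bands $J=[\omega_0,\omega_0+r(\omega_0)/4]$, truncating the last one. As $r$ is 1-Lipschitz, each complete band has $\int_Jd\omega/r\ge1/5$. There are thus at most $1+5\int_\Omega d\omega/r$ bands.

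Fix a band, and put $\xi=e^{i\omega_0}$ and $r_0=r(\omega_0)$. On the circle $W=z^nR(z)$, where

$$R(z)=\prod_{j=1}^n\frac1{(1-a_jz)(z-a_j)}.$$

Each of the $2n$ linear factors has modulus at least $r_0$ at $\xi$, and changes by at most $r_0/2$ on the disc $|z-\xi|\le r_0/2$. So $|R|$ varies by a factor of at most $9^n$ on that disc.

Let $R_M$ be the Taylor polynomial of $R$ at $\xi$ of degree below $M$, and put $\tilde W=\operatorname{Re}(z^nR_M)$. Cauchy's estimates give, on $J$,

$$|\tilde W-W|\le2^{1-M}9^nW\le\frac\eta9W$$

for some $M\lesssim L$. Replacing $W$ by $\tilde W$ on all bands changes the cost by at most $\eta\ell/9$.

Since $\tilde W$ is a trigonometric polynomial of degree below $n+M$, the integral $\int_J|f|^2\tilde W\,d\omega$ is affine in the real and imaginary parts of

$$\int_Je^{ij\omega}\Theta(e^{i\omega})\,d\omega,\qquad\int_Je^{ij\omega}|\Theta(e^{i\omega})|^2d\omega,\qquad|j|\le2n+M.$$

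These functions of $\theta$ do not depend on the plant. Their total number is $\lesssim L+\int_\Omega L\,d\omega/r\lesssim D$.

**Approximation on $[0,h/2]$.** Here $W$ has no bound uniform over the plants, and we use the finite length of the compensator. Since $n\le L\le d$, the degree of $f$ is at most $2d$. Put

$$F(\omega)=f(e^{i\omega}),\qquad G(z)=(1+h-z)^n,\qquad Y=\int_{-\pi}^\pi\Big|\frac fG(e^{ix})\Big|^2dx.$$

The function $f/G$ is analytic on the closed disc, so its quadratic means increase with the radius. For $|x|\le2h$ and $0\le y\le2h$ we have $|G(e^{i(x+iy)})|\le(5h)^n$. Hence

$$\int_{-2h}^{2h}|F(x+iy)|^2dx\le(5h)^{2n}Y.$$

For $-2h\le y<0$, apply the same argument to $z^{2d}f(1/z)$, which has the same modulus as $f$ on the circle. This gives the same bound multiplied by $e^{8hd}=e^{8L/\zeta}$.

The area mean inequality on discs of radius $h$ now yields, for complex $|\omega|\le h$,

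$$|F(\omega)|^2\le\frac4{\pi h}\,e^{8L/\zeta}(5h)^{2n}Y=:\Gamma .$$

The entire function $\Phi(\omega)=F(\omega)F(-\omega)$ equals $|f(e^{i\omega})|^2$ for real $\omega$, and $|\Phi|\le\Gamma$ for $|\omega|\le h$. Its Taylor polynomial $\Phi_M$ at 0, of degree below $M$, therefore satisfies

$$|\Phi(\omega)-\Phi_M(\omega)|\le2\Gamma(\omega/h)^M,\qquad0\le\omega\le h/2.\tag{13}$$

It remains to compare $Y$ with the cost. Let $0<\omega\le h/2$, let $x$ be real, and put $g=|1+h-e^{ix}|\ge h$. Then $|e^{ix}-e^{i\omega}|\le\frac52g$, while (12) gives $|1-a_je^{i\omega}|\ge\zeta\omega/3$. Consequently,

$$\frac{|1-a_je^{ix}|}{|1-a_je^{i\omega}|}\le1+\frac{15g}{2\zeta\omega}\le\frac{8g}{\zeta\omega}.$$

Multiplying over $j$ gives $W(\omega)/|G(e^{ix})|^2\le(8/(\zeta\omega))^{2n}W(x)$, and integrating against $|f(e^{ix})|^2$ gives

$$W(\omega)\,Y\le2\pi\Big(\frac8{\zeta\omega}\Big)^{2n}\ell(\theta,\delta).\tag{14}$$

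For $M\ge2n$, the zero in (13) absorbs the singularity in (14):

$$\begin{aligned}\frac1\pi\int_0^{h/2}|\Phi-\Phi_M|\,W\,d\omega&\le\frac{16\,\ell}{\pi h}\,e^{8L/\zeta}\Big(\frac{40}\zeta\Big)^{2n}\int_0^{h/2}\Big(\frac\omega h\Big)^{M-2n}d\omega\\&\le3\,e^{8L/\zeta}\Big(\frac{80}\zeta\Big)^{2n}2^{-M}\ell .\end{aligned}$$

This is at most $\eta\ell/9$ for some $M\lesssim L/\zeta\lesssim D$.

By Leibniz's rule, $\int_0^{h/2}\Phi_MW\,d\omega$ is affine in the derivatives of order below $M$, at $\omega=0$, of $\operatorname{Re}\Theta$, $\operatorname{Im}\Theta$ and $|\Theta|^2$. This adds $3M$ functions. The interval $[\pi-h/2,\pi]$ is treated through $z\mapsto-z$, which preserves $E_{\zeta,0}$.

**Conclusion.** The sum $\ell'$ of all the approximations has the form (4), with $p\lesssim D$ and $|\ell'-\ell|\le\eta\ell/3$. Since $(1+\eta/3)/(1-\eta/3)\le1+\eta$, the function $\tilde\ell=\ell'/(1-\eta/3)$ satisfies (5). $\ast$

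### D. Proof of Theorem 3

We use the main theorem of [2]. Consider a program with linear objective, $q$ variables, a closed convex domain and $M\ge q$ i.i.d. closed convex constraints. Suppose that every nonempty finite set of constraints gives a feasible set with interior and a unique solution. Then the violation probability of the solution is stochastically dominated by $\mathrm{Beta}(q,M-q+1)$.

We may take $1,\phi_1,\dots,\phi_p$ linearly independent, since removing redundant functions only improves the bound. The closed convex hull $\mathcal X$ of $\phi(\mathbb R^d)$ then has interior in $\mathbb R^p$. Consider

$$\min_{x\in\mathcal X,\ t\in\mathbb R}t\qquad\text{subject to}\qquad\alpha_0(\delta^{(i)})+\sum_j\alpha_j(\delta^{(i)})x_j\le t,\quad i\notin I.\tag{15}$$

We claim that its unique solution is the feasible point $(\phi(\theta_I),\ell_I)$. The optimality conditions for $\theta_I$ provide convex weights $\lambda_i$ and a matrix $Q\succ0$ with

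$$\sum_{i\notin I}\lambda_i\tilde\ell(\theta,\delta^{(i)})=\ell_I+(\theta-\theta_I)^TQ(\theta-\theta_I).$$

Every $x\in\mathcal X$ is a limit of expectations $\mathbb E\phi(\vartheta_\nu)$, with finitely supported random vectors $\vartheta_\nu$. If $(x,t)$ is feasible, then

$$t\ge\ell_I+\lim_\nu\mathbb E\,(\vartheta_\nu-\theta_I)^TQ(\vartheta_\nu-\theta_I).$$

So $t\ge\ell_I$, and equality forces $\vartheta_\nu\to\theta_I$ in mean square. As $\phi$ is quadratic, this gives $x=\phi(\theta_I)$. The argument holds for any nonempty finite set of plants, so [2] applies to (15) with $q=p+1$.

The rest is the computation of [1, Appendix A]. Let $v_I=\Pr\{\tilde\ell(\theta_I,\delta)>\ell_I\}$, which is at least $V(\theta_I,\ell_I)$. Given the retained scenarios, a set $I$ of size $k$ is admissible with probability $v_I^k$. The probability that some admissible set of size $k$ has $v_I>\epsilon_k$ is thus at most

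$$\binom Nk\frac{(N-k)!}{p!\,(N-k-p-1)!}\int_{\epsilon_k}^1v^{k+p}(1-v)^{N-k-p-1}dv .$$

This equals the left side of (6). Summing over $k$ completes the proof. $\ast$

### E. Proof of Theorem 4

By (4), the sets $\{\delta:\tilde\ell(\theta,\delta)>t\}$ are positivity sets of a fixed function plus a member of a linear space of dimension at most $p+1$. Their Vapnik–Chervonenkis dimension is therefore at most $p+1$, [19].

The relative deviation inequality, [20, Theorem 5.1], and Sauer's lemma give the following. With probability at least $1-\beta$, every such set that contains $j$ scenarios has probability at most $(j+2\sqrt{jH}+4H)/N$. The first claim follows because, by (5),

$$\{\ell(\theta,\delta)>(1+\eta)\ell\}\subseteq\{\tilde\ell(\theta,\delta)>(1+\eta)\ell\}\subseteq\{\ell(\theta,\delta)>\ell\}.$$

For the second claim, condition on $(A,B_0,C_0)$. The cost is proportional to $s^2$, so the event $\ell<\ell(\theta,\delta)\le(1+\eta)\ell$ confines $\ln s$ to an interval of length at most $\eta/2$. Its probability is at most $K\eta/2$. $\ast$
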